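# The Exact Order of the Covering Numbers of Multi-class SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a multi-class SVM (M-SVM) by structural risk minimization requires an estimate of its capacity. One standard measure is a covering number of its squashed margin functions, for which upper bounds were available. We determine the worst-case order of the logarithm of this number, jointly in the sample size, the number of categories, the margin and the rate at which the feature map can be approximated in finite dimension. This rate is arbitrary, all constants are universal, and the biases need not be bounded. When nothing is assumed of the kernel but boundedness, we also obtain the exact degree of the polynomial growth of the covering number with the sample size.

**Keywords:** Multi-class SVMs, covering numbers, metric entropy, model selection.

## 1 Introduction

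A guaranteed risk can be used to choose the hyperparameters of a support vector machine only if its capacity term is accurate. For M-SVMs, this approach was taken in [Guermeur *et al.*, 2005], where capacity is measured by a covering number $\mathcal N$ of the margin functions, squashed at the margin $\gamma$. Let $Q$ be the number of categories, $m$ the sample size, $\beta$ a bound on the biases and $D$ the squared radius-margin ratio. The main result of that paper, its Theorem 2, reads

$$\ln\mathcal N=O\big(Q\ln(2+\beta/\gamma)+\sqrt{DQm}\big),$$

and its Theorem 3 replaces the last term with $Qd\ln(2+D)$ when the feature space has dimension $d$.

A logarithmic dependence on $m$ is known for real-valued linear classes [Williamson *et al.*, 2000, Zhang, 2002]. It carries over to several outputs by stacking them [Lei *et al.*, 2019] or by covering them one at a time [Attias and Kontorovich, 2024]. For inner products in a Euclidean ball, two-sided estimates involving the dimension are proved in [Alon and Klartag, 2017]. For bi-class machines, upper bounds involving the spectrum of the kernel appear in [Williamson *et al.*, 2001, Guo *et al.*, 2002]. All these results cover the outputs themselves. They draw no benefit from the squashing, a shortcoming of decomposition arguments pointed out in [Guermeur, 2020], and they give no lower bound on $\mathcal N$.

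In this paper, we bound $\ln\mathcal N$ from both sides by one explicit function, for every decay profile of the feature map (Theorem 2). For instance, in dimension $d$, with $3\le d\le m$ and $D\ge 144Q$, its worst-case order is

$$\min\left\{D\ln\Big(1+\frac{Qm}{D}\Big),\ \ Qd\ln\Big(2+\frac{D\min(d,\ln(em/d))}{Qd}\Big),\ \ Qd\ln\frac{em}{d}\right\},$$

whatever $\beta$ is. This can be smaller, by an unbounded factor, than any bound obtained by covering the outputs. For bounded kernels, we further prove that the worst-case value of $\mathcal N$ itself grows like $m^{\lfloor 8D\rfloor}$ when $8D$ is not an integer (Theorem 3).

Section 2 introduces the framework. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 evaluates them for three families of kernels. Section 6 establishes the degree of growth and derives a criterion for the soft margin parameter.

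## 2 Guaranteed risk and capacity of M-SVMs

Let $\mathcal X$ be the description space, let $Q\ge3$, and let $\Phi$ map $\mathcal X$ into the ball of radius $\Lambda_\Phi$ of a Hilbert space. For $\Lambda_w>0$ and $\beta\in[0,\infty]$, the class $\mathcal H$ consists of the functions $h=(h_k)_{1\le k\le Q}$ given by

$$h_k(x)=\langle w_k,\Phi(x)\rangle+b_k,\qquad \|\mathbf w\|^2=\sum_k\|w_k\|^2\le\Lambda_w^2,\qquad \max_k|b_k|\le\beta .$$

We write $h=(\mathbf w,b)$ and set $D=(\Lambda_w\Lambda_\Phi/\gamma)^2$.

**Definition 1 (Margin operators).** Let $\Delta h_k=\frac12(h_k-\max_{l\ne k}h_l)$. For $\gamma>0$, $\Delta_\gamma h_k$ is the function $\Delta h_k$ clipped to $[-\gamma,\gamma]$.

**Definition 2 (Covering numbers).** For $s\in\mathcal X^m$, let $d_s(g,g')=\max_{x\in s}\|g(x)-g'(x)\|_\infty$. The number $\mathcal N_{\infty,\infty}(\epsilon,\mathcal G,m)$ is the supremum over $s$ of the least number of closed $d_s$-balls of radius $\epsilon$, centered in $\mathcal G$, that cover $\mathcal G$.

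The risk $R(h)$ is the probability that $\Delta h_y(x)\le0$ for a random labelled example $(x,y)$. The margin risk $R_{\gamma,s_m}(h)$ is the proportion of the examples of an i.i.d. $m$-sample $s_m$ for which $\Delta h_y(x)<\gamma$. The following result explains which covering number matters. It is used only in Section 6.

**Theorem 1 ([Guermeur, 2004]; Theorem 1 in [Guermeur *et al.*, 2005]).** *With probability at least $1-\delta$, for all $\gamma\in(0,1]$ and $h\in\mathcal H$,*

$$R(h)\le R_{\gamma,s_m}(h)+\sqrt{\frac2m\Big(\ln\big(2\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,2m)\big)+\ln\frac2{\gamma\delta}\Big)}+\frac1m .$$

Projecting the $w_k$ onto the span of a sample preserves the outputs on it and does not increase $\|\mathbf w\|$. The covering number on a sample thus depends only on its Gram matrix, and we take the feature space to be $\ell_2$, with canonical basis $(e_j)$.

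**Definition 3 (Profile).** A *profile* is a sequence $a$ with $1=a_1=a_2=a_3\ge a_4\ge\dots\ge0$. The map $\Phi$ has profile $a$ if

$$\forall x\in\mathcal X,\ \forall j\ge1,\qquad\sum_{i\ge j}\Phi_i(x)^2\le\Lambda_\Phi^2a_j^2. \tag{1}$$

We denote by $\mathcal N_a$ the supremum of $\mathcal N_{\infty,\infty}(\gamma/4,\Delta_\gamma\mathcal H,m)$ over all pairs $(\mathcal X,\Phi)$ with profile $a$.

The constant profile $\mathbf 1$ is the setting of Theorem 2 in [Guermeur *et al.*, 2005], and the profile made of $d$ ones followed by zeros is that of their Theorem 3. For a Mercer kernel, the left-hand side of (1) is the remainder of its expansion on the diagonal.

**Definition 4 (Capacity function).** Let $\ln_+=\max(\ln,0)$. For integers $1\le n\le m$, let $L_n=\ln(em/n)$ and

$$G_n(u)=\sum_{j\ge1}\min\{L_n,\ \ln_+(ua_j^2)\}\in[0,\infty].$$

With $n$ and $q$ ranging over integers, define

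$$\psi(t)=\max_{1\le n\le m}\min\{nL_n,\ G_n(t/n)\},\qquad \Psi(D)=\max_{1\le q\le\min(Q,D)}q\Big\{\ln\frac{eQ}q+\psi\Big(\frac Dq\Big)\Big\},$$

and $\Psi(D)=0$ if $D<1$.

In these formulas, the squared norm is shared among $q$ categories, and each share among $n$ groups of points.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless otherwise stated. We put $\chi=0$ if $\beta=0$ and $\chi=1$ otherwise. In the auxiliary results and in all proofs, we rescale so that $\gamma=\Lambda_\Phi=1$ and $\|\mathbf w\|^2\le D$. We write $x_i=(x_{ij})_j$ for the image of the $i$th point and identify functions with their restrictions to the sample.

Two elementary facts will be used. First, pointwise,

$$|\Delta_1h_k-\Delta_1g_k|\le\tfrac12\max_l|(h_k-h_l)-(g_k-g_l)|\le\|h-g\|_\infty. \tag{2}$$

Second, call $\sigma_k=\min(2,\max_lh_l-h_k)$ the *gap* of category $k$. Distinguishing whether or not $h_k$ is maximal, we get

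$$\Delta_1h_k=\tfrac12\Big(\min_{l\ne k}\sigma_l-\sigma_k\Big). \tag{3}$$

## 3 Upper bound on the covering numbers of M-SVMs

We start by showing that large biases bring no capacity.

**Proposition 1.** *For every $(\mathbf w,b)$ there is a vector $b'$ such that $\Delta_1(\mathbf w,b')=\Delta_1(\mathbf w,b)$, $|b_k'|\le\|w_k\|+2$ for all $k$, and $\max b'-\min b'\le\max b-\min b$.*

*Proof.* A common shift of the biases has no effect, so assume that $\max_k(b_k-\|w_k\|)=0$, with the maximum attained at $k_0$. Then $b_k\le\|w_k\|$ for all $k$, $b_{k_0}\ge0$ and $h_{k_0}\ge0$. Set $b_k'=\max(b_k,-\|w_k\|-2)$. A modified component is at most $-2$ before and after the change, so all the gaps are preserved, and (3) applies. Only negative biases are raised, and they remain negative, so the range does not increase. ∎

The next lemma is a variational form of the perceptron bound [Novikoff, 1962]. Mistake bounds were used to build covers in [Zhang, 2002]. The form below also keeps the approximant inside the ball.

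**Lemma 1.** *Let $Z$ be a finite subset of the unit ball of a Hilbert space, $\eta>0$, and $K\ge0$ an integer. If $\|w\|^2\le(K+1)\eta^2$, there is a sum $v=\eta(z_1+\dots+z_p)$, with $0\le p\le K$ and $z_i\in Z$, such that $\|v\|\le\|w\|$ and $\langle w-v,z\rangle\le\eta$ for all $z\in Z$. There are at most $\binom{|Z|+K}{K}$ such sums.*

*Proof.* Minimize $\|w-v\|^2+p\eta^2$ over all finite sequences in $Z$, choosing the empty sequence if it is optimal. If it is not, then $p\eta^2<\|w\|^2$, so $p\le K$. Appending $z$ cannot lower the objective, so $2\langle w-v,z\rangle\le\eta(1+\|z\|^2)\le2\eta$. Deleting $z_i$ cannot lower it either, so $2\langle w-v,z_i\rangle\ge\eta(1-\|z_i\|^2)\ge0$. Hence $\langle w-v,v\rangle\ge0$, which gives $\|v\|\le\|w\|$. The count is that of the multisets of size at most $K$. ∎

To cover one output, we follow a volumetric net by a sparse approximation, as in the factorization of [Williamson *et al.*, 2001]. The comparison of a set defined by (1) with an ellipsoid is in the spirit of [Lorentz, 1966]. The leading coordinates are left undiscretized: let $V_J\subset\mathbb R^m$ be the span of the vectors $(x_{ij})_{i\le m}$, $j\le J$.

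**Proposition 2.** *Let $t,\eta>0$, let $J\ge0$ and $K\ge1$ be integers, and let $u\ge30t/(\eta^2K)$ be such that $S=\sum_{j>J}\ln_+(ua_j^2)$ is finite. There is a set $F\subset\mathbb R^m$ with*

$$|F|\le e^S\binom{2m+K-1}{K-1}$$

*such that, whenever $\|w\|^2\le t$, the vector $(\langle w,x_i\rangle)_{i\le m}$ is within $\eta$ of an element of $F+V_J$ in supremum norm.*

*Proof.* The first $J$ coordinates contribute an element of $V_J$, so we keep only the indices $j>J$. Let $u_0=u/3$, $\rho_j=\max(1,u_0a_j^2)$ and

$$z_i=\sqrt{u_0/5}\,(x_{ij}/\rho_j)_j,\qquad y=t^{-1/2}(\rho_jw_j)_j,$$

so that $\langle w,x_i\rangle=\sqrt{5t/u_0}\,\langle y,z_i\rangle$. By (1), the indices with $u_0a_j^2\le1$ contribute at most $1$ to $5\|z_i\|^2$. For each integer $p\ge0$, those with $2^p<u_0a_j^2\le2^{p+1}$ contribute at most $2^{p+1}/4^p$. Hence $\|z_i\|\le1$.

The set $I=\{j:\rho_j>1\}$ is finite because $S$ is. The part of $y$ outside $I$ has norm at most $1$. Its part in $I$ lies in the ellipsoid with semi-axes $\rho_j$, which contains the unit ball. By comparison of volumes, a maximal $1$-separated subset of this ellipsoid has at most $\prod_{j\in I}3\rho_j\le e^S$ points. One of them, $y'$, satisfies $\|y-y'\|^2\le2$.

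Apply Lemma 1 to $y-y'$, with $Z=\{\pm z_i\}$, step $\sqrt{2/K}$ and at most $K-1$ terms, to obtain $v$. The numbers $\sqrt{5t/u_0}\,\langle y'+v,z_i\rangle$ approximate the $\langle w,x_i\rangle$ within $\sqrt{30t/(uK)}\le\eta$. ∎

The undiscretized coordinates are dealt with by means of the squashing. We need a classical count.

**Lemma 2 ([Wenocur and Dudley, 1981, Sauer, 1972]).** *Let $1\le p\le N$. For at most $N$ affine functions $f_i$ of at most $p$ real variables, the vector of the truth values of the inequalities $f_i\ge0$ takes at most $(eN/p)^p$ values.*

Applying this lemma to the differences of outputs, as in [Daniely *et al.*, 2012], puts the number of categories inside the logarithm. We avoid this by treating the maximal outputs as additional variables when the sample is small.

**Proposition 3.** *Let $V$ be a subspace of $\mathbb R^m$ of dimension at most $n$, with $1\le n\le m$. Let $f_1,\dots,f_Q\in\mathbb R^m$, and let $A$ be a set of $r$ categories. Let $\mathcal G$ be the set of the $g$ such that $g_k\in f_k+V$ for $k\in A$ and $g_k=f_k$ otherwise. Then $\mathcal G$ can be split into at most $(40em/n)^{2rn}$ cells whose images under $\Delta_1$ have diameter at most $1/20$.*

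*Proof.* Assume $r\ge1$. Let $g_0=\max_{k\notin A}f_k$, or $g_0=g_1$ if $r=Q$. Let $A_0=A\cup\{0\}$ and $M=\max_{k\in A_0}g_k$. Define the cells by the truth values of

$$M(i)-g_k(i)\ge j/20,\qquad k\in A_0,\quad i\le m,\quad1\le j\le40. \tag{4}$$

On a cell, $\min(2,M-g_k)$ varies by at most $1/20$ for $k\in A_0$. So does the gap of a category $k\notin A$, which equals $\min\{2,\min(2,M-g_0)+g_0-f_k\}$. The bound on the diameter follows from (3).

If $m\le rn$, regard the $M(i)$ as free variables. Then (4) consists of at most $80rm$ affine inequalities in at most $2rn$ variables, and Lemma 2 gives the result.

If $m>rn$, note that (4) is determined by the inequalities $g_l(i)-g_k(i)\ge j/20$ with $k,l\in A_0$. There are at most $160r^2m$ of these, in at most $rn$ variables. Lemma 2 gives at most $(160erm/n)^{rn}$ cells, which suffices because $r<m/n$. ∎

It remains to account for the way the norm is shared among the categories.

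**Proposition 4.** $\ln\mathcal N_a\lesssim\Psi(24000D)+\chi Q$.

*Proof.* Fix a sample. Let $\eta=1/20$, $D'=60D/\eta^2=24000D$ and $T=\Psi(D')$. Since $\psi$ vanishes on $(0,1]$,

$$q\,\psi(D'/q)\le T\qquad\text{for all integers }1\le q\le Q. \tag{5}$$

It suffices to split $\Delta_1\mathcal H$ into $e^{O(T+\chi Q)}$ sets of diameter at most $1/4$, and to pick a center in each. If $T\ge Qm$, cutting $[-1,1]^{Qm}$ into $8^{Qm}$ cubes does this. Assume therefore that $T<Qm$.

*Step 1: types of categories.* We choose integers $q$ and $n$, independent of $h$, and give each category of $h$ a type.

- If $T\ge QL_1$, let $q=Q$ and let $n$ be the least integer with $QnL_n>T$. Then $2\le n\le m$ and $qnL_n\le2q(n-1)L_{n-1}\le2T$. All categories are called *heavy*.
- If $T<QL_1$, let $n=1$ and $q=\lfloor T/L_1\rfloor+1\le Q$. Category $k$ is *negligible* if $\|w_k\|\le\eta$. Otherwise it is *heavy* if $\|w_k\|^2>D/q$, and *light* if not. If a heavy category exists, then $q\ge2$, so $qL_1\le2T$.

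In both cases there are at most $q$ heavy categories, and

$$qnL_n\le2T\qquad\text{as soon as there is one.} \tag{6}$$

In both cases $qnL_n>T$, so (5) gives

$$G_n(u)<nL_n,\qquad\text{where }u=D'/(qn). \tag{7}$$

In the second case, at most $q_0=\min(Q,\lfloor D'\rfloor)$ categories are not negligible. The types can therefore be assigned in at most $(2eQ/q_0)^{q_0}\le e^{2T}$ ways (in one way if $q_0=0$). Fix an assignment.

*Step 2: heavy categories.* Suppose there are some. Let $J$ be the number of indices $j$ with $\ln_+(ua_j^2)\ge L_n$. By (7), $J\le n-1$ and $\sum_{j>J}\ln_+(ua_j^2)<nL_n$. Let $V$ be spanned by $V_J$ and the constant vector, so that $\dim V\le n$.

For heavy $k$, put $\mu_k=\lfloor q\|w_k\|^2/D\rfloor+1$. These positive integers sum to at most $2q$, so they can be chosen in at most $4^q$ ways. Apply Proposition 2 with $t=\mu_kD/q$, $K=\mu_kn$ and the above $u$ and $J$. It shows that $h_k$, bias included, is within $\eta$ of $f_k+V$, where $f_k$ ranges over a set of log-cardinality at most

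$$nL_n+\mu_kn\ln(3em/n)\le4\mu_knL_n .$$

By (6), there are at most $4^qe^{8qnL_n}\le e^{20T}$ choices in this step.

*Step 3: light categories.* These occur only when $n=1$. For light $k$, define the integer $\nu_k\ge1$ by $2^{\nu_k-1}\eta^2<\|w_k\|^2\le2^{\nu_k}\eta^2$, and let $u_k=30\cdot2^{\nu_k}$. Proposition 2 with $J=0$ and $K=1$ approximates the linear part of $h_k$ within $\eta$, by an element of a set of log-cardinality at most

$$H_k=\sum_j\ln_+(u_ka_j^2).$$

To bound $H_k$, let $q_k=\min(Q,\lfloor D/\|w_k\|^2\rfloor)$. Then $q_k\ge q$ and $u_k\le D'/q_k\le u$. By (7), $G_1(D'/q_k)<L_1$, so none of the terms of this sum is truncated. Using (5),

$$H_k\le G_1(D'/q_k)\le\psi(D'/q_k)\le\frac T{q_k}\le T\Big(\frac1Q+\frac{2\|w_k\|^2}D\Big).$$

Hence $\sum_kH_k\le3T$. Since $H_k\ge3\ln u_k\ge\nu_k$, we also have $\sum_k\nu_k\le3T$, so at most $2^{3T}$ sequences $(\nu_k)$ occur. There are at most $e^{6T}$ choices in this step. For negligible $k$, we replace the linear part by $0$ and put $\nu_k=0$.

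*Step 4: remaining biases.* If $\beta=0$, there is nothing to do. Otherwise, we may assume by Proposition 1 that $|b_k|\le\|w_k\|+2$. For each category that is not heavy, round $b_k$ to the nearest multiple of $2\eta$. This leaves at most $43\cdot2^{\nu_k}$ values for $b_k$, and at most $43^Q2^{3T}$ choices in all.

*Step 5: conclusion.* Every $h$ is now associated with a function $g$ within $2\eta$ of it, which lies in one of $e^{O(T+\chi Q)}$ families of the kind considered in Proposition 3, with $A$ the set of heavy categories. By (6), each family has at most $e^{10|A|nL_n}\le e^{20T}$ cells. If $h$ and $h'$ are associated with the same cell, then (2) gives $d_s(\Delta_1h,\Delta_1h')\le2\eta+\eta+2\eta=1/4$. ∎

## 4 Lower bound and exact order of the covering numbers

A packing of the outputs does not give a packing of $\Delta_1\mathcal H$, because one large output hides all the others. We therefore construct linear forms that are nonpositive on the whole sample and are distinguished by the points where they vanish. The tool is a weighted version of the classical lifting onto a paraboloid [Edelsbrunner and Seidel, 1986].

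**Lemma 3.** *Let $u>0$ and let $I$ be a finite set of at least three indices, with $ua_j^2\ge1$ on $I$. Let $I'$ be $I$ without its two smallest elements. For every positive integer $M\le\lceil\prod_{j\in I'}(ua_j^2)^{1/4}\rceil$, there are vectors $x^{(p)}$ and $w^{(p)}$, $1\le p\le M$, supported on $I$, such that the $x^{(p)}$ satisfy (1) and*

$$\|w^{(p)}\|^2\le72u,\qquad\langle w^{(p)},x^{(p)}\rangle=0,\qquad\langle w^{(p)},x^{(p')}\rangle\le-2\quad(p\ne p').$$

*Proof.* Let $j_1,j_2$ be the two smallest elements of $I$ and let $r_j=\sqrt u\,a_j$. On $\mathbb R^{I'}$, set $\omega(v)=\sum_jr_jv_j^2$. On the unit ball, $\omega\le r_{j_2}\le r_{j_1}$. Take a maximal subset of this ball whose distinct elements satisfy $\omega(v-v')\ge1$. The translates of $\{\omega<1\}$ centered at its elements cover the ball. By comparison of volumes, it has at least $\prod_{j\in I'}r_j^{1/2}$ elements, hence at least $M$.

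For each element $v$, define, in the coordinates $(j_1,j_2,I')$,

$$x(v)=\frac1{\sqrt3}\Big(a_{j_1},\ a_{j_2}\frac{\omega(v)}{r_{j_2}},\ (a_jv_j)_j\Big),\qquad w(v)=2\sqrt{3u}\,\Big(-\frac{\omega(v)}{r_{j_1}},\ -1,\ 2v\Big).$$

Then $\sum_{j\in I}x_j(v)^2/a_j^2\le1$, which implies (1) because $a$ is nonincreasing. Moreover $\|w(v)\|^2\le12u(1+1+4)$, and expanding the product gives $\langle w(v),x(v')\rangle=-2\omega(v-v')$. ∎

**Proposition 5.** *For every $t>0$, there are $m$ points satisfying (1) and a set $W$ of vectors of squared norm at most $72t$ such that:*

1. *$\ln|W|\ge\psi(t)/32$;*
2. *$\langle w,x_i\rangle\le0$ for all $w\in W$ and all $i$;*
3. *for any two distinct elements of $W$, there is a point at which one takes the value $0$ and the other a value at most $-2$.*

*Proof.* We may assume that $\psi=\psi(t)>0$. Let $n$ attain the maximum defining $\psi$, and put $L=L_n$, $u=t/n$ and $y_j=\min\{L,\ln_+(ua_j^2)\}$. The sequence $(y_j)$ is nonincreasing, $y_1=y_2=y_3>0$, and $\psi\le\min(nL,\sum_jy_j)$.

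We select at most $n$ disjoint blocks $I$ of indices on which $y_j>0$. To each we apply Lemma 3, with $M=M_I$ as large as allowed subject to $M_I\le\lfloor m/n\rfloor+1$. Since $\ln(\lfloor m/n\rfloor+1)\ge\max(\ln2,L-1)\ge L/4$,

$$\ln M_I\ge\tfrac14\min\Big(L,\sum_{j\in I'}y_j\Big).$$

If $\psi<4L$, take a single initial segment $I$, of length at least three, with $\sum_Iy_j\ge\psi/2$. As $y_1=y_2=y_3$, we have $\sum_{I'}y_j\ge\psi/6$, so $\ln M_I\ge\psi/24$.

If $\psi\ge4L$, form consecutive blocks, closing each as soon as its sum reaches $3L$. Each sum is less than $4L$, so we can form $\lfloor\psi/(4L)\rfloor$ blocks, a number between $\psi/(8L)$ and $n$. Each has at least three elements and satisfies $\sum_{I'}y_j\ge L$. Hence $\sum_I\ln M_I\ge\psi/32$.

For the sample, take the first $M_I-1$ points of each block. There are at most $m$ of them, and we complete with null vectors. Let $W$ consist of the sums of one vector $w^{(p)}$ from each block. The supports being disjoint, the bound on the norms and the first two properties hold. Two distinct elements of $W$ use indices $p<p'$ in some block. The point $x^{(p)}$ of that block belongs to the sample and gives the third property. ∎

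Together with Proposition 4, this construction yields our main result.

**Theorem 2.** *There is a universal constant $c$ such that, for every profile $a$ and all $Q\ge3$, $m\ge1$, $D>0$ and $\beta\in[0,\infty]$,*

$$\frac1{71}\,\Psi\Big(\frac D{72}\Big)\ \le\ \ln\mathcal N_a\ \le\ c\,\big(\Psi(24000D)+\chi Q\big). \tag{8}$$

*If $\beta\ge\gamma$, then also $\ln\mathcal N_a\ge(Q-1)\ln2$. Thus, up to universal factors on its value and on $D$, $\ln\mathcal N_a$ equals $\Psi(D)$ when $\beta=0$, and $\Psi(D)+Q$ when $\gamma\le\beta\le\infty$.*

*Proof.* Only the lower bounds remain. If $h_Q=0$ and all outputs are nonpositive on the sample, then $\Delta_1h_k=\max(-1,h_k/2)$ for $k<Q$. Suppose that two such functions have, at some point and for some category, the output $0$ for one and an output at most $-2$ for the other. Their images are then at distance at least $1$, and no ball of radius $1/4$ contains both.

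Let $1\le q\le\min(Q,D/72)$ and $q'=\min(q,Q-1)\ge q/2$. Apply Proposition 5 with $t=D/(72q)$. Choose $w_1,\dots,w_{q'}$ freely in $W$ and set all other parameters to zero. Then $\|\mathbf w\|^2\le D$, and we obtain

$$64\ln\mathcal N_a\ge q\,\psi\big(D/(72q)\big).$$

Next, take all points equal to $e_1$. Let $w_k=-2e_1$ for at most $q'$ categories $k<Q$, all other parameters being zero. There are at least $\max\{2,(Q-1)/q'\}^{q'}$ such functions, so

$$\ln\mathcal N_a\ge\frac q2\max\Big(\ln2,\ \ln\frac Q{2q}\Big)\ge\frac q7\ln\frac{eQ}q .$$

Combining the two estimates and maximizing over $q$ gives (8). Finally, if $\beta\ge1$, the functions with $\mathbf w=0$, $b_Q=1$ and $b_k=\pm1$ for $k<Q$ have $2^{Q-1}$ images at mutual distance at least $1$. ∎

These lower bounds come from packings, so they remain valid for covers with arbitrary centers.

## 5 Application to three families of kernels

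For the usual profiles, $\Psi$ has a closed form and the factors on $D$ can be absorbed.

**Corollary 1 (Dimension $d$).** *Let $a$ consist of $d$ ones followed by zeros, with $3\le d\le m$. Let $D\ge144$, and let $\beta=0$ or $\beta\ge\gamma$. With $q_*=\min(Q,D)$ and $\lambda=\min(d,L_d)$,*

$$\ln\mathcal N_a\asymp\chi Q+q_*\ln\frac{eQ}{q_*}+\min\left\{D\ln\Big(1+\frac{q_*m}D\Big),\ q_*d\ln\Big(2+\frac{D\lambda}{q_*d}\Big),\ q_*d\ln\frac{em}d\right\}.$$

*If $D\ge Q$, this holds for every $\beta$, and the first two terms can be dropped.*

*Proof.* Here $G_n(u)=d\min(L_n,\ln_+u)$, and no $n>d$ does better than $n=d$. Thus

$$\psi(t)=\max_{n\le d}\min\{nL_n,\ d\ln_+(t/n)\}.$$

Let $v=t\lambda/d$ and $\varphi(t)=\min\{t\ln(1+m/t),\,d\ln(2+v),\,dL_d\}$.

We first show that $\psi\lesssim\varphi$. Only the values $n<t$ matter, and $x\ln(em/x)$ increases on $(0,m]$. Hence $nL_n\lesssim t\ln(1+m/t)$ and $nL_n\le dL_d$. If $n\ge d/\lambda$, then $d\ln_+(t/n)\le d\ln(2+v)$. If $n<d/\lambda$, then $\lambda=L_d$ and $nL_n\le(d/\lambda)(\lambda+\ln\lambda)\le2d$.

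Conversely, $\psi(t)\gtrsim\varphi(t)$ for $t\ge2$. If $v\le16$, the choice $n=\min(d,\lfloor t/2\rfloor)$ gives $\psi(t)\gtrsim\min\{d,t\ln(1+m/t)\}$. If $v>16$, the choice $n=\min(d,\lceil d\sqrt v/\lambda\rceil)$ gives $t/n\ge v^{1/4}$ and $nL_n\ge d\min(L_d,\sqrt v)$.

The function $\varphi$ is nonnegative, nondecreasing and concave. Therefore $\Gamma(q,D)=q\ln(eQ/q)+q\varphi(D/q)$ is nondecreasing in $q\in(0,Q]$ and in $D$. It also satisfies $\Gamma(\xi q,\xi D)\ge\xi\,\Gamma(q,D)$ for $0<\xi\le1$. It follows that $\Psi(24000D)\lesssim\Gamma(q_*,D)$. The choice $q=\min(Q,\lfloor D/144\rfloor)\ge q_*/288$ gives $\Psi(D/72)\gtrsim\Gamma(q_*,D)$. Theorem 2 now applies. The last assertion holds because $\varphi(t)\gtrsim1$ for $t\ge1$. ∎

To see what the squashing brings, take $d=Q$, $m=Q\lceil\ln Q\rceil$ and $D=Q^3$. Corollary 1 gives the order $Q^2\ln\ln Q$. On a sample containing $e_1,\dots,e_d$, the weights with integer coordinates in $[0,\sqrt Q]$ show that the metric entropy of $\mathcal H$ itself is at least of order $Q^2\ln Q$. No argument that covers the outputs can do better than that. Applying Lemma 2 directly to the differences of outputs also gives $Q^2\ln Q$, as does the trivial bound of order $Qm$.

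**Corollary 2 (Bounded kernels).** *For $m\ge3$, $D\ge144$, and $\beta=0$ or $\beta\ge\gamma$,*

$$\ln\mathcal N_{\mathbf 1}\asymp\chi Q+D\ln(1+Qm/D).$$

*Proof.* A sample spans at most $m$ dimensions, so Corollary 1 applies with $d=m$. The minimum is then of the order of its first term. If $D\ge Q$, this is the result. If $D<Q$, use $D\ln(eQ/D)+D\ln(1+m)\asymp D\ln(1+Qm/D)$. ∎

For $\beta=0$, the upper half of Corollary 2 also follows from the scalar results quoted in the introduction. What the corollary adds is the lower bound for the squashed class and the exact cost of the biases.

**Corollary 3 (Polynomial decay).** *Let $s>0$, $a_j=\min\{1,(3/j)^s\}$, $m\ge3$ and $(\ln m)^{2s}\le D/(72Q)\le m^{s+1/2}$. For every $\beta$, with constants depending only on $s$,*

$$\ln\mathcal N_a\asymp Q^{\frac{2s}{2s+1}}(D\ln m)^{\frac1{2s+1}}.$$

*Proof.* Comparison with an integral gives $G_n(u)\le6s\,u^{1/(2s)}$. Bounding a minimum by a weighted geometric mean, we get $\psi(t)\lesssim(t\ln m)^{1/(2s+1)}$. The upper bound follows, since $q\ln(eQ/q)\le Q\le D$.

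For the lower bound, take $q=Q$, $t=D/(72Q)$, $y=(t\ln m)^{1/(2s+1)}$ and $n=\lfloor y/\ln m\rfloor$. The hypotheses give $1\le n\le\sqrt m$, so $nL_n\ge y/4$. Moreover $t/n\ge y^{2s}$, so $(t/n)a_j^2\ge(\ln3)^{2s}>1$ for all $j\le y$. Hence $G_n(t/n)\gtrsim y$ and $\psi(t)\gtrsim y$. ∎

## 6 Degree of growth and choice of the soft margin parameter

Model selection requires numerical constants. For bounded kernels, the leading one can be determined exactly.

**Theorem 3.** *For $\theta\in(0,1)$, let $K_+=\lfloor8D/(1-\theta)^2\rfloor$ and $K_-=\lfloor8D/(1+\theta)^2\rfloor$. Then*

$$\left(\frac{\theta^2\lfloor m/2\rfloor}{8D}\right)^{K_-}\le\ \mathcal N_{\mathbf 1}\ \le\left(\frac{49+22\sqrt{D/Q}}\theta\right)^{Q}\binom{Q(Q-1)m+K_+}{K_+}. \tag{9}$$

*The upper bound holds for every $\beta\in[0,\infty]$, and the lower bound for $\beta=0$ or $\beta\ge\gamma$. In these two cases, if $8D$ is not an integer,*

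$$\mathcal N_{\mathbf 1}=\Theta\big(m^{\lfloor8D\rfloor}\big)\qquad(m\to\infty),$$

*with constants depending only on $Q$ and $D$.*

*Proof. Upper bound.* By Proposition 1 and the Cauchy-Schwarz inequality, we may take the biases in

$$B=\{b:\ \max b-\min b\le2\beta,\ \ \|b\|_1\le2Q+\sqrt{QD}\}.$$

Up to a common shift, every element of $B$ is an admissible bias vector. Consider a grid of cubes of side $\theta/4$, and pick a point of $B$ in each cube that meets $B$. These cubes lie in the $\ell_1$-ball of radius $\rho=Q(9/4+\sqrt{D/Q})$, whose volume is $(2\rho)^Q/Q!\le(2e\rho/Q)^Q$. Their number is therefore at most the first factor on the right of (9).

Let $Z\subset\ell_2^Q$ consist of the vectors with $x_i/\sqrt2$ in position $k$, $-x_i/\sqrt2$ in position $l\ne k$, and zero elsewhere. This set is symmetric and has at most $Q(Q-1)m$ elements. Lemma 1, with $\eta=(1-\theta)/\sqrt8$ and $K=K_+$, replaces $\mathbf w$ by a vector $\mathbf v$ with $\|\mathbf v\|^2\le D$. This changes each $\frac12(h_k-h_l)(x_i)$ by at most $(1-\theta)/4$. Replacing $b$ by the point picked in its cube changes it by at most $\theta/4$. We conclude by (2).

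*Lower bound.* Let $K=K_-$, $p=\lfloor m/2\rfloor$, $N=8D/\theta^2$ and $\alpha=(1+\theta)/4$. We may assume $K\ge1$ and $p>N$, and we have $N\ge K$. Take a sample containing $\pm e_1,\dots,\pm e_p$. For each $K$-element subset $I$ of $\{1,\dots,p\}$, define $h^I$ by

$$w_1=-w_2=\alpha\sum_{i\in I}e_i,\qquad w_k=0\quad(k\ge3),$$

with $b=0$ if $\beta=0$ and $b=(1,1,-1,\dots,-1)$ if $\beta\ge1$. Then $\|\mathbf w\|^2=2K\alpha^2\le D$, and $\Delta_1h^I_2(e_i)=\Delta_1h^I_1(-e_i)=-\alpha$ for $i\in I$.

Let $g\in\mathcal H$, with weights $\mathbf v$, satisfy $d_s(\Delta_1g,\Delta_1h^I)\le1/4$, and let $i\in I$. Both $\Delta g_2(e_i)$ and $\Delta g_1(-e_i)$ are at most $-\theta/4$.

- If $\beta=0$, the first inequality gives $v_{li}-v_{2i}\ge\theta/2$ for some $l$.
- If $\beta\ge1$, then $\Delta_1h_k^I=-1$ for $k\ge3$, so only $g_1$ or $g_2$ can be maximal on the sample. Hence $(g_1-g_2)(e_i)\ge\theta/2$ and $(g_2-g_1)(-e_i)\ge\theta/2$. Adding these cancels the biases and gives $v_{1i}-v_{2i}\ge\theta/2$.

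In both cases $\sum_kv_{ki}^2\ge\theta^2/8$. For a given $g$, this holds for at most $N$ indices $i$. Therefore

$$\mathcal N_{\mathbf 1}\ge\binom pK\Big/\binom{\lfloor N\rfloor}K\ge(p/N)^K .$$

If $8D$ is not an integer, then $K_-=K_+=\lfloor8D\rfloor$ for small $\theta$, which proves the last assertion. ∎

For comparison, Theorem 4 in [Zhang, 2002], applied to the set $Z$, gives the degree $288D$, and Theorem 2 in [Guermeur *et al.*, 2005] is exponential in $\sqrt m$.

Since the biases are now unconstrained, any machine can be rescaled into the single class defined by $\Lambda_w=1/\Lambda_\Phi$ and $\beta=\infty$. Given $h=(\mathbf w,b)$, let $D_h=\max(1,4\|\mathbf w\|^2\Lambda_\Phi^2)$ and $\gamma=D_h^{-1/2}$. The function $2\gamma h$ belongs to that class and has the same risk as $h$. Apply Theorem 1 to it, and use (9) with $\theta=1/10$, so that $K_+\le10D_h$. With probability at least $1-\delta$, every $h$ then satisfies

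$$R(h)\le R_{1/2,s_m}(h)+\sqrt{\frac2m\left(10D_h\ln\Big(e+\frac{eQ^2m}{5D_h}\Big)+Q\ln\Big(490+220\sqrt{\frac{D_h}Q}\Big)+\ln\frac{4\sqrt{D_h}}\delta\right)}+\frac1m .$$

The right-hand side can serve as the objective of the line search on the soft margin parameter $C$ proposed in [Guermeur *et al.*, 2005]. It contains no unspecified constant, and it holds along the whole regularization path without prior bounds on $\mathbf w$ or $b$. Its confidence term decreases like $\sqrt{\ln m/m}$, against $m^{-1/4}$ for the dimension-free criterion of that paper. We do not claim that it is optimal as a risk bound: in the bi-class case, optimal margin bounds rely on more than a cover at a single scale [Larsen and Schalburg, 2025].

## 7 Conclusions and future work

We have determined the worst-case order of the metric entropy of M-SVMs for every profile of the feature map, and the degree of growth of their covering numbers for bounded kernels. Under these hypotheses, only the universal constants in Theorem 2 can still be improved.

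Three questions remain open. For $0<\beta<\gamma$, our bounds leave an additive term of order $Q$ undecided. Feature spaces of dimension one or two are covered by the upper bounds only. Finally, the lower bounds concern the worst kernel with a given profile, and it would be useful to know which of the kernels used in practice attain them.

## References

[Alon and Klartag, 2017] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS'17*, 2017. arXiv:1610.00239.

[Attias and Kontorovich, 2024] I. Attias and A. Kontorovich. Fat-shattering dimension of k-fold aggregations. *Journal of Machine Learning Research*, 25, 2024. arXiv:2110.04763.

[Daniely *et al.*, 2012] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In *NIPS'12*, 2012. arXiv:1205.6432.

[Edelsbrunner and Seidel, 1986] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete and Computational Geometry*, 1:25–44, 1986.

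[Guermeur, 2004] Y. Guermeur. Large margin multi-category discriminant models and scale-sensitive Ψ-dimensions. Technical Report RR-5314, INRIA, 2004.

[Guermeur, 2020] Y. Guermeur. Combinatorial and structural results for γ-Ψ-dimensions. arXiv:1809.07310, version of 2020.

[Guermeur *et al.*, 2005] Y. Guermeur, M. Maumy, and F. Sur. Model selection for multi-class SVMs. In *ASMDA'05*, 2005.

[Guo *et al.*, 2002] Y. Guo, P.L. Bartlett, J. Shawe-Taylor, and R.C. Williamson. Covering numbers for support vector machines. *IEEE Transactions on Information Theory*, 48(1):239–250, 2002.

[Larsen and Schalburg, 2025] K.G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

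[Lorentz, 1966] G.G. Lorentz. Metric entropy and approximation. *Bull. Amer. Math. Soc.*, 72:903–937, 1966.

[Novikoff, 1962] A.B.J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13:145–147, 1972.

[Wenocur and Dudley, 1981] R.S. Wenocur and R.M. Dudley. Some special Vapnik-Chervonenkis classes. *Discrete Mathematics*, 33:313–318, 1981.

[Williamson *et al.*, 2000] R.C. Williamson, A.J. Smola, and B. Schölkopf. Entropy numbers of linear function classes. In *COLT'00*, pages 309–319, 2000.

[Williamson *et al.*, 2001] R.C. Williamson, A.J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Transactions on Information Theory*, 47(6):2516–2532, 2001.

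[Zhang, 2002] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
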